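# Worst-Case Codes for Multi-Index Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-index hashing searches $n$ binary codes of $m\log_2 n$ bits exactly, using $m$ hash tables on substrings. On uniformly distributed codes, at a radius that returns about one neighbor, it costs $n^{1-1/m+o(1)}$. We determine how far this guarantee extends to other distributions, for fixed $m$ and large $n$. We construct a database on which the average cost is at least $n^{1-O(m^{-3/2})}$, however the bits are assigned to substrings. The exponent $3/2$ is optimal. With a random assignment, the expected cost is at most $n^{1-\Omega((m\log m)^{-3/2})}$ for every distribution, provided that queries are distributed like the data and the radius returns $n^{1-\Omega(1)}$ neighbors on average. In the same setting we determine the best saving in the exponent for substring indices with longer keys or more tables, up to a factor $O(\log^2 m)$. For nearest neighbor search with a query-dependent radius and $m\ge41$, a second example forces nearly linear cost.

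## 1 Introduction

The multi-index hashing algorithm of Norouzi, Punjani and Fleet [1] is a standard method for exact search in Hamming space. It cuts each code into substrings of about $\log_2 n$ bits and stores each substring in its own table. A query probes a small ball in every table, and the pigeonhole principle ensures that no neighbor is missed.

The run-time analysis in [1] assumes uniformly distributed codes. Its authors observe sub-linear behavior on data that are far from uniform, and they ask for an analysis under more realistic assumptions. They also ask about the choice of substring length and the assignment of bits to substrings.

This paper answers these questions in the worst case over distributions. Let the codes have $m\log_2 n$ bits, with $m$ fixed, and say that a method of cost $n^{1-\eta}$ has *saving* $\eta$. On uniform codes, multi-index hashing has saving $1/m$. We construct a database that limits the saving to $O(m^{-3/2})$, even if the substrings overlap and are chosen with full knowledge of the data.

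We then show that no distribution is much worse. This needs two assumptions: queries are distributed like the data, and the search radius returns a polynomially small fraction of the database on average. Under these assumptions our database is nearly extremal for every key length and every number of tables. Table 1 shows the corners of the trade-off.

| | $n^{o(1)}$ tables | any number of tables |
|---|---|---|
| keys of at most $\log_2 n$ bits | $m^{-3/2}$ | $m^{-1}$ |
| keys of any length | $m^{-1}$ | $m^{-1/2}$ |

*Table 1. The best saving that an exact substring index can guarantee under the two assumptions, up to a factor $O(\log^2m)$. The algorithm of [1], with a random bit assignment, attains the upper left entry.*

The constants are not optimized. The results describe the dependence on $m$ and do not predict run-times for 64-bit codes.

### 1.1 Background: Problem and Related Work

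Given a database $\mathcal H$ of $n$ codes in $\{0,1\}^q$ and a query $g$, the *$r$-neighbor problem* asks for all codes within Hamming distance $r$ of $g$. Let $L(s,b)$ be the size of a ball of radius $b$ in $\{0,1\}^s$, and let $H$ be the binary entropy function. We use the standard bound

$$L(s,\lfloor\delta s\rfloor)\le 2^{sH(\delta)},\qquad 0\le\delta\le \tfrac12. \tag{1}$$

On uniform codes, the cost found in [1] is $n^{H(r/q)+o(1)}$. A radius that returns about one neighbor has $H(r/q)=1-1/m+o(1)$, which gives the saving $1/m$.

Greene, Parnas and Yao [2] obtain exact search from polynomially many overlapping substrings. Bit sampling [3] and its refinements trade storage against query time [4, 5], and false negatives can be eliminated [6, 7]. The index in our Section 4.4 is of this familiar kind. The guarantees of [3–7] depend on a gap between near and far points, and the output-sensitive bounds of [8] depend on how quickly balls around the query grow. We assume no gap, and derive one from the code length. The lower bounds of [5] use uniformly random data, where multi-index hashing already saves $1/m$.

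Skewed data with independent bits are analyzed in [9]. The GPH algorithm [10] adapts its substrings and search radii to the data, and our lower bound covers such choices. Outside the indexing setting, a batch of $n$ arbitrary queries can be answered in time $n^{2-1/O(\sqrt m\log^{3/2}m)}$ by fast matrix multiplication [11], and error-correcting codes have been used to find closest pairs [12].

The closest antecedent of our upper bound is a theorem of Linial and Samorodnitsky [13]. In our notation, it says that the minimum-weight words form at most an $n^{-\Omega(1/(m\log m))}$ fraction of a linear code. We need a statement of this kind for arbitrary distributions and for a whole window of distances. The width of that window determines the exponent $3/2$.

Section 2 defines the model and Section 3 proves the lower bound. Section 4 gives the upper bounds, and Section 5 treats $k$-nearest neighbor search.

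## 2 Substring Indices

Throughout, $n=2^\ell$ and $q=m\ell$, where $m\ge2$ is a fixed integer and $\ell$ is sufficiently large. The parameters $\gamma,\kappa,\beta$ below are also fixed. We write $\log$ for $\log_2$.

A *substring index* consists of $T$ tables, each keyed by a subset of the coordinates. The subsets may overlap and may differ in size. We identify a *bucket* with the set of all words in $\{0,1\}^q$ that have a given key in a given table. For each query $g$, the index specifies the buckets to probe. It is *exact* at radius $r$ if these buckets cover the ball of radius $r$ around $g$.

For example, multi-index hashing with $m'$ substrings partitions the coordinates into $m'$ nearly equal parts. It probes each table to radius at most $\lfloor r/m'\rfloor$. The choice recommended in [1] is $m'=m$.

As in [1], we charge one unit for each lookup and one for each entry of a probed bucket. For a distribution $P$ on codes, define

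$$\mathrm{cost}(P)=\mathbb E_{g\sim P}\sum_{B\text{ probed for }g}\bigl(1+nP(B)\bigr). \tag{2}$$

This is the expected cost when the query and the $n$ codes are drawn independently from $P$. If $P$ is uniform on a fixed database, it is also the average cost on that database of a query taken from it.

Call two codes *close* if they are equal or their distance is less than $r$. For $0<\gamma\le1$, the radius $r$ is *$\gamma$-selective* for $P$ if two independent draws from $P$ are close with probability at most $n^{-\gamma}$. This holds whenever a query has at most $n^{1-\gamma}$ $r$-neighbors on average.

For $\kappa\ge1$ and $\beta\ge0$, an index has *type* $(\kappa,\beta)$ if its keys have at most $\kappa\ell$ bits and $T\le n^{\beta+o(1)}$. The trade-off is described by

$$\eta=\min\bigl\{K+\sqrt{K\beta},\;K\sqrt m\bigr\},\qquad K=\frac{\min\{\kappa,\sqrt m\}}{m^{3/2}}. \tag{3}$$

Taking $\kappa=m$ removes the restriction on key length. Taking $\beta=m$ allows every possible table.

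## 3 A Hard Database

The hard codes are sparse, with a fraction $m^{-1/2}$ of ones, and none has unusually low weight. Their pairwise distances are then almost equal. A ball that just excludes the other database codes still contains nearly all words of a slightly lower density. An exact index must cover those words, and a short key can barely distinguish them from the database codes.

*Theorem 1:* There is an absolute constant $C$ with the following property. For every $m\ge1600$ and all large $n$, there are a radius $r$ and a database of $n$ codes, with all pairwise distances greater than $r$, on which every exact substring index of type $(\kappa,\beta)$ has average cost at least
$$n^{1-C\eta}.$$
The average is over queries from the database. The tables and the probes may depend on the database.

The radius here is $1$-selective, since each query is its own only $r$-neighbor.

### 3.1 Construction

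Put $p=m^{-1/2}$, so that $p^2q=\ell$. Let $\pi$ be the distribution of $q$ independent bits, each equal to one with probability $p$. Let $P_0$ be $\pi$ conditioned on weight at least $pq-3\ell$. Draw the $n$ codes independently from $P_0$, and set
$$r=\lfloor 2pq-18\ell\rfloor .$$
Call a bucket *short* if its key has at most $2\ell/p$ bits, and *long* otherwise. Call a code *typical* if its weight is at most $pq+\ell$.

*Proposition 1:* With probability $1-o(1)$:

1. all pairwise distances exceed $r$;
2. at least half of the codes are typical;
3. every short bucket $B$ of every possible table satisfies $1+|B\cap\mathcal H|\ge n\pi(B)/(32q)$.

*Proof.* By Chebyshev's inequality, a sum of at most $q$ independent bits deviates from its mean by more than $\ell$ with probability at most $q/\ell^2=o(1)$. Under $\pi$, the bits outside a short key have mean weight at least $pq-2\ell$. Hence $P_0(B)\ge\pi(B)/2$ for every short bucket. The conditioning event has probability at least $1/2$, so also $P_0\le2\pi$ pointwise.

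Two draws from $P_0$ share $6\ell$ or more ones with probability at most
$$4\binom q{6\ell}p^{12\ell}\le4(e/6)^{6\ell}\le4n^{-6}.$$
Otherwise their distance exceeds $2(pq-3\ell)-12\ell\ge r$. A union bound proves the first claim. A draw is atypical with probability $o(1)$, so Markov's inequality proves the second.

The third claim is immediate when $nP_0(B)\le16q$. For any other bucket, the Chernoff bound gives $|B\cap\mathcal H|\ge nP_0(B)/2$ except with probability $e^{-2q}$. There are at most $3^q$ buckets, and $3^qe^{-2q}=o(1)$. ∎

### 3.2 Search Cost

To prove Theorem 1, fix a database satisfying Proposition 1 and a typical query $g$. Let $\nu$ be the distribution of $q$ independent bits of density $p-20/m$. This density is at least $p/2$, because $m\ge1600$.

With probability $1-o(1)$, a draw from $\nu$ has weight at most $pq-19\ell$. Its distance from $g$ is then at most the sum of the two weights, and hence at most $r$. Exactness therefore implies

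$$\sum_{B\text{ probed}}\nu(B)\ge\tfrac12. \tag{4}$$

A long bucket has $\nu(B)\le(1-p/2)^{2\ell/p}\le1/n$. If the long buckets contribute at least $1/4$ to (4), then there are at least $n/4$ lookups, and we are done.

Otherwise, the family $\mathcal B$ of probed short buckets contributes at least $1/4$. Put $\Pi=\sum_{B\in\mathcal B}\pi(B)$. By Proposition 1, the query costs at least $n\Pi/(32q)$. We bound $\Pi$ in two ways, using the fact that the keys in $\mathcal B$ have at most $2Km^{3/2}\ell$ bits.

Write the likelihood ratio of $\nu$ to $\pi$ on one bit as $1+\zeta$. Then
$$\zeta\le\frac{21}m,\qquad \mathbb E_\pi\zeta=0,\qquad \mathbb E_\pi\zeta^2=\frac{(20/m)^2}{p(1-p)}\le 420\,m^{-3/2}.$$
The first inequality gives $\nu(B)\le e^{42K\sqrt m\,\ell}\,\pi(B)$ for $B\in\mathcal B$. Thus, for any number of tables,
$$\Pi\ge\tfrac14e^{-42K\sqrt m\,\ell}.$$
This is the required bound when $\eta=K\sqrt m$.

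In the remaining case $\sqrt{\beta/K}\le\sqrt m$. Set $a=2+\sqrt{\beta/K}$, so that $a\zeta\le21(2+\sqrt m)/m\le1$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb E_\pi(1+\zeta)^a\le\mathbb E_\pi e^{a\zeta}\le\exp(420a^2m^{-3/2}).$$
By independence of the bits, the sum of $\pi(B)(\nu(B)/\pi(B))^a$ over all buckets of one table with a short key is at most $e^{840a^2K\ell}$. Hölder's inequality now gives
$$\tfrac14\le\sum_{B\in\mathcal B}\nu(B)\le\Pi^{1-1/a}\bigl(Te^{840a^2K\ell}\bigr)^{1/a}.$$
As $a\ge2$, it follows that
$$\Pi\ge\tfrac1{16}\,T^{-2/a}e^{-1680aK\ell}.$$
Finally, $\beta/a\le\sqrt{K\beta}$ and $aK=2K+\sqrt{K\beta}$, so $\Pi\ge n^{-O(\eta)}$. At least half of the queries are typical, and factors $n^{o(1)}$ are absorbed by increasing $C$. This proves Theorem 1. ∎

Exactness was used only to obtain (4). The bound therefore also holds for an index that only has to retrieve, with probability $1/2$, one further code drawn from $\nu$ after the probes are chosen.

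## 4 Performance Analysis

An index wastes most of its work on codes that lie just outside the search radius. We show that such codes are rare at any selective radius.

Fix $\gamma$. In this section $A\gtrsim B$ means $A\ge c_\gamma B$, where $c_\gamma>0$ depends only on $\gamma$ and may change between occurrences. Define

$$j=\Bigl\lfloor\frac{\gamma\ell}{8\log(4m/\gamma)}\Bigr\rfloor,\quad x=\frac jq,\quad V=\Bigl(\frac4x\Bigr)^j,\quad\theta=\frac1{8q^3V},\quad\tau=n^{-\gamma/2}.$$

For large $n$ we have $j\ge2$, $x\le1/48$ and $x\gtrsim1/(m\log m)$. With $A=\log(4m/\gamma)\ge3$, monotonicity of $x\log(4/x)$ gives
$$\log V\le\frac{\gamma\ell}{8A}(A+3+\log A)\le\frac{3\gamma\ell}8.$$
Hence $n^{-\gamma}\le\tau\theta$ for large $n$.

For a radius $r$, put
$$\Delta=\max\Bigl\{\frac j4,\frac{r\sqrt x}{16}\Bigr\},\qquad D=r+2\Delta .$$
The two terms in the maximum give the first two inequalities below, and their product gives the third:

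$$\frac\Delta q\ge\frac x4,\qquad\frac\Delta D\ge\frac{\sqrt x}{18},\qquad\frac{\Delta^2}{qD}\ge\frac{x^{3/2}}{72}. \tag{5}$$

### 4.1 Mean Distance

*Proposition 2:* If two independent draws from a distribution $Q$ are close with probability at most $\theta$, then their mean distance $\mu$ is at least $D$.

The proof has two parts. The first combines Plotkin's averaging argument with conditioning on coordinates, in the spirit of correlation rounding [14]. The second uses the moment method of Welch [15] and Sidelnikov [16].

*Proof.* Let $X\sim Q$. Then $\mu=2\sum_i\mathrm{Var}(X_i)\le q/2$. Also $r\le q$, since otherwise all pairs would be close. We show that
$$\mu\ge r+j-1\qquad\text{and}\qquad\mu\ge r+r\sqrt x/4-1 .$$
Together these give $\mu\ge r+4\Delta-1\ge D$, as $\Delta\ge1/2$.

*First inequality.* Reveal the bits of $X$ in order. Stop when the revealed prefix has probability at most $1/(2V)$, or when no bits remain. Let $W$ be the final prefix. The process continues from at most $2V$ prefixes of each length, so $W$ takes at most $4qV$ values.

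Any value of $W$ with probability above $1/(2V)$ is a complete code. Equal codes are close, so these values have total probability at most $2V\sum_hQ(h)^2\le2V\theta$. The entropy of $W$ is therefore at least
$$(1-2V\theta)\log(2V)\ge\log V.$$

If bit $i$ is revealed, let $\xi_i$ be the smaller of its two conditional probabilities given the preceding bits. Otherwise let $\xi_i=0$. Put $J=\sum_i\mathbb E\xi_i\le q/2$. By the chain rule and concavity, the entropy of $W$ is
$$\sum_i\mathbb EH(\xi_i)\le qH(J/q).$$
Since $qH(x)\le j\log(e/x)<\log V$, we obtain $J\ge j$.

For two independent draws from $Q$ conditioned on $W=\omega$, let $\mu_\omega$ be their mean distance and $f_\omega$ the probability that they are close. Revealing bit $i$ removes its variance $\xi_i(1-\xi_i)\ge\xi_i/2$, and on average it does not increase any other variance. Thus $\mathbb E\mu_W\le\mu-J$.

On the other hand, $\sum_\omega\Pr[W=\omega]^2f_\omega\le\theta$. By the Cauchy–Schwarz inequality, $\mathbb Ef_W\le\sqrt{4qV\theta}\le1/q$. Hence $\mathbb E\mu_W\ge r(1-1/q)\ge r-1$, and $\mu\ge r+j-1$.

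*Second inequality.* Let $v=X-\mathbb EX\in\mathbb R^q$, so that $\mathbb E\|v\|_2^2=\mu/2$. By Markov's inequality, the event
$$G=\bigl\{\|v\|_2^2\le(\mu+1)/2\bigr\}$$
has probability at least $1/(\mu+1)\ge1/q$. Take independent copies $v,v'$ conditioned on $G$. Let $u,u'$ be their unit directions, with a fixed direction assigned to the zero vector, and put $Y=\langle u,u'\rangle$.

The matrix $M=\mathbb E\,u^{\otimes j}(u^{\otimes j})^{\mathsf T}$ is positive semidefinite and has trace one. Its rank is at most
$$\binom{q+j-1}j\le\Bigl(\frac{e(1+x)}x\Bigr)^j\le V.$$
With $\sigma=\sqrt x/2$, we therefore have
$$\mathbb EY^{2j}=\operatorname{tr}M^2\ge1/V=\sigma^{2j},\qquad\mathbb EY^{2j+1}=\bigl\|\mathbb Eu^{\otimes(2j+1)}\bigr\|_2^2\ge0 .$$
Consequently $\mathbb E\max\{Y,0\}^{2j+1}\ge\frac12\mathbb E|Y|^{2j+1}\ge\frac12\sigma^{2j+1}$. As $Y\le1$,
$$\Pr[Y>\sigma/2]\ge\tfrac12\sigma^{2j+1}-(\sigma/2)^{2j+1}\ge\frac\sigma{4V}.$$

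Without conditioning, the probability that both draws satisfy $G$ and $Y>\sigma/2$ is at least $\sigma/(4q^2V)$. This exceeds $\theta$, since $\sigma\ge1/(2\sqrt q)$. Some such pair is therefore not close. Hamming distance equals squared Euclidean distance, so for this pair
$$r\le\|v\|_2^2+\|v'\|_2^2-\sigma\|v\|_2\|v'\|_2\le(1-\sigma/2)(\mu+1).$$
The last step holds because the middle expression is convex in each norm, so it suffices to check the endpoints allowed by $G$. Thus $\mu+1\ge r(1+\sigma/2)$, as required. ∎

### 4.2 Near Misses

Applying Proposition 2 inside the buckets of a random table turns it into a bound on the lower tail of the distance.

*Proposition 3:* Let $r$ be $\gamma$-selective for $P$, and let $d$ be the distance between two independent draws from $P$. Then $D\le q/2$, and

$$\mathbb Ee^{-td}\le e^{-tD}+\tau\qquad\text{for all }t\ge0, \tag{6}$$

$$\Pr[d\le r+\Delta]\le2n^{-\gamma\sqrt x/36}. \tag{7}$$

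*Proof.* The draws are close with probability at most $\tau\theta\le\theta$. Their mean distance is at most $q/2$, so Proposition 2 gives $D\le q/2$.

Fix a set $S$ of coordinates. For each bucket $B$ of positive probability in the table keyed by $S$, let $\mu_B$ and $f_B$ be the mean distance and the probability of a close pair under $P$ conditioned on $B$. Since $\sum_BP(B)^2f_B\le\tau\theta$, the buckets with $f_B>\theta$ satisfy $\sum P(B)^2\le\tau$. All other buckets have $\mu_B\ge D$. Hence
$$\mathbb E\bigl[(d-D)\,\mathbf 1\{\text{the draws agree on }S\}\bigr]=\sum_BP(B)^2(\mu_B-D)\ge-D\tau .$$

Now put each coordinate in $S$ independently with probability $1-e^{-t}$. Codes at distance $d$ agree on $S$ with probability $e^{-td}$. For $Z(t)=\mathbb Ee^{-td}$, averaging over $S$ gives
$$-Z'(t)-DZ(t)\ge-D\tau .$$
So $e^{tD}(Z(t)-\tau)$ is non-increasing, which proves (6).

Taking $t=\ln(1/\tau)/D$ in Markov's inequality gives $\Pr[d\le D-\Delta]\le2\tau^{\Delta/D}$. With (5), this proves (7). ∎

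### 4.3 Run-Time Complexity

*Theorem 2:* Let $P$ be any distribution on $\{0,1\}^q$, and let $r$ be $\gamma$-selective for $P$. Multi-index hashing with a uniformly random partition into $m$ substrings of $\ell$ bits satisfies
$$\mathbb E\,\mathrm{cost}(P)\le n^{1-c_\gamma(m\log m)^{-3/2}} .$$

*Proof.* Put $\delta=r/q$. We first bound the cost for any number $m'$ of substrings that stays bounded as $n$ grows. By (1), each table needs at most $2\cdot2^{qH(\delta)/m'}$ lookups.

Consider two codes at distance $d>r+\Delta$. The number $N$ of their differences in a given substring is hypergeometric. For large $n$, its mean satisfies
$$\bar N\ge d/m'-1\ge(r+\Delta/2)/m'.$$
The Chernoff bound $\Pr[N\le b]\le\exp(-(\bar N-b)^2/(2\bar N))$, for $0\le b\le\bar N$, holds for sampling without replacement [17]. Its right side decreases with $\bar N$. Thus $\Pr[N\le r/m']\le e^{-\Delta^2/(8m'D)}$.

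Using (7) for the remaining pairs, we obtain

$$\mathbb E\,\mathrm{cost}(P)\le2m'\Bigl(2^{qH(\delta)/m'}+n^{1-\gamma\sqrt x/36}+n\,e^{-\Delta^2/(8m'D)}\Bigr). \tag{8}$$

Now take $m'=m$. By (5) and Proposition 3,
$$\delta=\frac Dq\Bigl(1-\frac{2\Delta}D\Bigr)\le\frac12-\frac{\sqrt x}{18}.$$
Since $H(\frac12-y)\le1-2y^2$, the first term in parentheses in (8) is at most $n^{1-x/162}$. By (5), the last is at most $n^{1-x^{3/2}/576}$. The theorem follows from $x\gtrsim1/(m\log m)$. ∎

Theorems 1 and 2 place the worst-case saving of multi-index hashing between $c_\gamma(m\log m)^{-3/2}$ and $Cm^{-3/2}$. Optimizing the bit assignment can therefore improve it by at most a factor $O_\gamma(\log^{3/2}m)$.

They also justify the length $\log n$ when one substring length must serve all distributions and radii. With $m'\ge m$ substrings, Theorem 1 limits the saving to $O(m^{-3/2})$. With $m'<m$, uniform codes at their largest $1$-selective radius need $n^{(m-1)/m'-o(1)}\ge n^{1-o(1)}$ lookups.

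### 4.4 Longer Substrings and More Tables

A larger saving is possible if the key length depends on the radius, or if more storage is available.

*Theorem 3:* For every $\gamma,\kappa,\beta$ and every radius $r$, there is a random substring index of type $(\kappa,\beta)$, always exact at radius $r$, such that
$$\mathbb E\,\mathrm{cost}(P)\le n^{1-c_\gamma\eta/\log^2m}$$
for every $P$ for which $r$ is $\gamma$-selective. When $\beta=0$, it is multi-index hashing with $O(m/\gamma)$ substrings.

*Proof.* We may assume that $\kappa\le\sqrt m$. We may also assume $D\le q/2$, since otherwise no such $P$ exists. Put
$$\delta=r/q,\qquad\lambda=H(D/q),\qquad s=\Bigl\lfloor\min\Bigl\{\kappa\ell,\frac{\gamma\ell}{8\lambda}\Bigr\}\Bigr\rfloor .$$
Then $\gamma\ell/9\le s\le q$. Both $H(\delta)$ and $D/q$ are at most $\lambda$, so

$$sH(\delta)\le\gamma\ell/8,\qquad sD/q\le\gamma\ell/8. \tag{9}$$

Since $D/q\ge x/2$, we have $\lambda\le(D/q)\log(2e/x)$. By (5), it follows that $s\Delta/q\gtrsim\ell\min\{\kappa x,\sqrt x/\log m\}$. Using $\kappa\le\sqrt m$, and then (5) again, we get

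$$\frac{s\Delta}q\gtrsim\frac{K\sqrt m\,\ell}{\log^{3/2}m},\qquad\frac{s\Delta^2}{qD}\gtrsim\frac{K\ell}{\log^2m}. \tag{10}$$

*Case $\beta\le K$.* Here $\eta\le2K\le2/m$. Use a random partition into $m'=\lceil q/s\rceil\le2q/s$ substrings, each of at most $s$ bits. By (9), the first term in (8) is at most $n^{1/8}$. The second has saving $\gtrsim(m\log m)^{-1/2}$. By (10), the third has saving $\gtrsim K/\log^2m$. This proves the claim.

*Case $\beta>K$.* Here $\eta\le2\min\{\sqrt{K\beta},K\sqrt m\}$. Put
$$w=\min\Bigl\{\frac12,\sqrt{\frac{\beta\ell q}{4sD}}\Bigr\},\qquad\delta'=\frac{(1-w)\delta}{1-w\delta}\le\delta .$$
Let $b$ be a mode of the binomial distribution $\mathrm{Bin}(s,\delta')$, so that $|b-s\delta'|\le1$. Let $\rho=(1-w)^{-b}(1-w\delta)^s$. Comparing the two binomial probabilities gives

$$\Pr[\mathrm{Bin}(s,\delta)=b]=\rho\,\Pr[\mathrm{Bin}(s,\delta')=b]\ge\frac\rho{s+1}. \tag{11}$$

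Build $T=\lceil2q(s+1)/\rho\rceil$ independent tables. Each is keyed by $s$ coordinates sampled uniformly with replacement. In each table, probe the keys that differ from the query in at most $b$ of the sampled positions, counted with multiplicity.

By (11), a fixed pattern of at most $r$ differences is missed by all tables with probability at most $e^{-2q}$. There are at most $2^q$ patterns, so the index is exact with probability at least $1/2$. We condition on this event, which at most doubles the expected cost. It remains to bound the number of tables and the unconditioned cost.

For the number of tables, note that
$$\ln\rho\ge wb-\frac{sw\delta}{1-w\delta}\ge-1-2sw^2\delta .$$
The choice of $w$ and (9) give $2sw^2\delta\le\min\{\beta\ell/2,\ell/16\}$. Hence $T\le n^{\min\{\beta,1/8\}+o(1)}$. Each table needs at most $L(s,b)\le(s+1)2^{sH(\delta)}$ lookups, so there are at most $n^{1/4+o(1)}$ lookups in all.

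For the entries, put $t=sw/(q(1-w\delta))$, which lies between $sw/q$ and $s/q$. One table retrieves a code at distance $d$ with probability
$$\Pr[\mathrm{Bin}(s,d/q)\le b]\le(1-w)^{-b}(1-wd/q)^s\le\rho\,e^{-t(d-r)} .$$
By (9), $tD\le\gamma\ell/8\le\ln(1/\tau)$, so (6) gives $\mathbb Ee^{-td}\le2e^{-tD}$. Also $\rho\le s+1$ by (11), so $T\rho\le3q(s+1)$. The expected number of entries is therefore at most $6q(s+1)\,n\,e^{-2t\Delta}$. Finally, by (10),
$$2t\Delta\ge\frac{2sw\Delta}q=\min\Bigl\{\frac{s\Delta}q,\sqrt{\beta\ell\,\frac{s\Delta^2}{qD}}\Bigr\}\gtrsim\frac{\eta\,\ell}{\log^2m}.\qquad∎$$

## 5 $k$-Nearest Neighbor Search

The $k$-nearest neighbor algorithm of [1] increases its radius until it has found $k$ neighbors. Consider a database of distinct codes, each used as a query against the others. Let $r(g)$ be the distance from $g$ to its $k$th nearest other code. The algorithm probes the same buckets as an $r(g)$-neighbor search.

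Theorem 2 does not extend to this setting in full. The radius of an isolated query may be far from selective in a dense part of the database. To certify a nearest neighbor, an index must cover all words that are strictly nearer to the query, and this can force a scan of the dense part.

*Proposition 4:* For every $m\ge41$ and all large $n$, there is a database of $n$ distinct codes with the following property. At least $n/2-1$ of its codes $g$ have a unique nearest neighbor, and covering the ball of radius $r(g)-1$ around $g$, with $k=1$, costs $\Omega(n/\log^3n)$ in every substring index.

*Proof.* Let $u=\lfloor\ell/2\rfloor$, and call the first $2u$ coordinates the *head*. Include all $\binom{2u}u\le n/2$ words of weight $u$ supported on the head. Include also one word $h^*$ of weight $u-1$ supported on the head.

The remaining codes, the *outliers*, are supported on $40\ell$ further coordinates. Each encodes a word of length $10\ell$ over four symbols, with each symbol written as a four-bit unit vector. By Hoeffding's inequality, a random such word agrees with a fixed one in more than $4.5\ell$ positions with probability at most $e^{-0.8\ell}<1/n$. We can therefore choose the outliers greedily, with pairwise Hamming distances at least $11\ell$.

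An outlier $g$ has the unique nearest neighbor $h^*$, at distance $10\ell+u-1$. The probed buckets must cover every word $z$ of weight $u-2$ supported on the head. Assign each such $z$ to a probed bucket that contains it.

Suppose that the key of this bucket omits two head coordinates at which $z$ is zero. Setting both to one gives a database code in the same bucket, and we charge $z$ to that entry. Each entry is charged at most $\binom u2$ times.

Otherwise, charge $z$ to the lookup. Such a word has at most one zero among the omitted head coordinates, so each lookup is charged at most $2u+1$ times. The cost is therefore at least $\binom{2u}{u-2}/\ell^2=\Omega(n/\ell^3)$. ∎

Dense regions are the only obstruction. Call a code *crowded* at radius $r$ if more than $n^{1-\gamma}$ database codes lie at distance less than $r$ from it.

*Proposition 5:* Let $\mathcal H$ be any database of $n$ distinct codes, and let $k\le n^{1-\gamma}$. Run $k$-nearest neighbor search with a random partition into $m$ substrings. For a query $g$, count all lookups, and all retrieved entries that are not crowded at radius $r(g)$. The expectation of this count, averaged over $g\in\mathcal H$, is at most $n^{1-c_\gamma(m\log m)^{-3/2}}$.

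*Proof.* For $1\le r\le q$, let $\mathcal A_r$ be the set of codes that are not crowded at radius $r$. At most $k$ codes, including $g$, lie at distance less than $r(g)$ from $g$. Thus $g\in\mathcal A_{r(g)}$.

Suppose that $|\mathcal A_r|\ge n^{1-\gamma/2}$. Then $r$ is $(\gamma/2)$-selective for the uniform distribution on $\mathcal A_r$. By Theorem 2, the queries with $r(g)=r$ contribute at most $n^{2-c_\gamma(m\log m)^{-3/2}}$ to the expected total.

If instead $|\mathcal A_r|<n^{1-\gamma/2}$, these queries contribute at most $2mn^{2-\gamma/2}$, since no query costs more than $2mn$. Summing over $r$, dividing by $n$ and decreasing $c_\gamma$ completes the proof. ∎

## 6 Conclusion

For codes of $m\log n$ bits, multi-index hashing with a random bit assignment is sub-linear on every distribution, provided that queries follow the data and the radius is selective. Its worst-case saving is $m^{-3/2+o(1)}$, compared with $1/m$ on uniform codes. One sparse database shows that this cannot be improved by reassigning bits. The same database gives the limit of longer keys and additional tables, up to a factor $O(\log^2m)$ in the saving.

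The logarithmic gap remains open. In Theorem 2 it comes from the factor $\log m$ in the parameter $j$, which resembles the gap between random codes and the known upper bounds for codes of low rate.

Our lower bounds apply to indices that are keyed by subsets of the bits and cover the whole query ball. They do not apply to keys built from parities or quantizers, or to methods that first split the database by weight or by cluster. Propositions 4 and 5 show that, for $k$-nearest neighbor search, the crowded codes are the ones such methods would have to treat differently.
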